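# Fundamental Limits of Channel-Aware Device Scheduling for Federated Learning with Randomly Assigned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel-aware schedulers for federated learning (FL) move work from devices with weak channels to devices with strong ones. When data are assigned independently of the channels, the strong devices form a representative sample, so this appears harmless. We determine how much work can be moved when the losses are smooth and non-convex. Let $N$ be the number of devices, $\varepsilon$ the target gradient norm, $\zeta$ the gradient divergence, and $T=L\Delta/\varepsilon^2$ the iteration complexity of gradient descent. There are three regimes. If $N\lesssim T$, all but an arbitrarily small fixed fraction of the devices must carry their full uniform share of uploads and of stochastic gradients. If $T\lesssim N\lesssim T\zeta/\varepsilon$, the noise-averaging work of weak devices can be cut by a factor $N/T$, but their uploads cannot be cut. If $N\gtrsim T\zeta/\varepsilon$, weak devices can be ignored. The converse covers randomized protocols with local steps, unrestricted messages and full knowledge of the channels. An explicit policy matches it up to a factor $N^\eta$, for every fixed $\eta>0$.

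## I. Introduction

In wireless FL, an aggregator trains a model by collecting updates from devices whose uplinks can differ greatly in quality. Perazzone, Wang, Ji and Chan [1] reduce training time by choosing participation probabilities and transmit powers that balance airtime against a convergence bound for *FedAvg* [2]. Their scheduler can strongly favor good channels. They attribute its robustness in their experiments to the favored devices holding every data class, and they expect more harm when data and channel quality are dependent.

An upper bound for one algorithm cannot say how far this approach can go. We therefore consider the favorable case in which data are independent of the channels, and ask how much the weak devices must still contribute under the best possible protocol.

The usual lower-bound method places indispensable data on the slow devices, and a random assignment rules this out. At any fixed model, a random half of the devices estimates the global gradient to accuracy $O(\zeta/\sqrt N)$. The difficulty is that a trained model is not fixed. It records which devices were used to train it, and a non-convex loss can respond to that record.

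The table gives the optimal load on a weak device, up to factors $N^\eta$. Here $\nu^2$ is the gradient noise variance and $H=\min\{\sqrt N,\zeta/\varepsilon\}$.

| Network size | Uploads | Additional stochastic gradients |
|---|---|---|
| $N\lesssim T$ | $TH/N$ | $(\nu^2/\varepsilon^2)(T/N)$ |
| $T\lesssim N\lesssim T\zeta/\varepsilon$ | $TH/N$ | $(\nu^2/\varepsilon^2)(T/N)^2$ |
| $N\gtrsim T\zeta/\varepsilon$ | $0$ | $0$ |

The contributions are the following.

1. We prove that every successful protocol imposes the tabulated load on all but a fixed fraction $p$ of the devices. The bound holds for every channel process, even when $\zeta$ exceeds $\varepsilon$ only by a factor $N^\eta$.
2. We give a policy that attains these loads on any prescribed set of $pN$ weak devices.
3. We deduce bounds on uplink time. For $N\le T$, uniform participation is optimal up to the factor $N^\eta$ and the treatment of the slowest $pN$ devices.

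Section II reviews earlier work and Section III defines the model. Section IV states the converse and Section V gives the policy. The proofs are in the Appendix.

## II. Related Works

Wireless scheduling is commonly designed by optimizing a convergence bound for a chosen training algorithm [1], [3], [4]. Algorithm-independent time complexities for workers of unequal speed were established in [5] and developed further in [6]. These works separate identical data from adversarially assigned data, and [7] studies the difficulty of bridging the two cases. We assume instead that the assignment is uniformly random.

The total oracle cost of finding stationary points is well understood. It is of order $\varepsilon^{-4}$ under bounded variance and $\varepsilon^{-3}$ under mean-squared smoothness [8]. The $\sqrt N\varepsilon^{-2}$ lower bound for individually smooth finite sums was proved in [9]. Full access to sampled losses is analyzed for convex problems in [10], and oracle costs with sample reuse in [11]. Bounds on total cost do not say which devices must pay it. To our knowledge, the per-device requirement under random assignment has not been determined.

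Our proofs borrow several ideas. Identifying and then excluding the samples behind an accurate answer comes from fingerprinting arguments in adaptive data analysis [12]–[14], which [15] connects to gradient methods. Spreading a direction weakly over many components is used in [9]. Hidden chains, gates that keep few links active, and erasure noise come from [8], [16]. Our policy uses the recursive gradient estimator of [17] in the tree form of [18].

The main new ingredient is a smooth loss that carries out the fingerprinting argument. It has no accessible stationary point even when the aggregator completely knows most of the local losses.

## III. Problem Formulation

Device $n\in\{1,\dots,N\}$ holds a loss $f_n:\mathbb R^d\to\mathbb R$ and a stochastic gradient oracle $\mathbf g_n$. The aggregator must output $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$, where

$$f(x)=\frac1N\sum_{n=1}^N f_n(x),\qquad f(0)-\inf f\le\Delta .$$

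The dimension $d$ is unrestricted.

In a *protocol*, broadcasts by the aggregator are free. A device may call its oracle at any time, at adaptively chosen points, and may store all results. Each call uses fresh noise. Devices upload one at a time when scheduled, and an upload may contain everything the device knows.

The aggregator schedules using past uploads, randomness and the entire channel process, including its future. The protocol may know all problem parameters and the distribution of the instance. This model includes *FedAvg*, the scheduler of [1], variance reduction, stale updates and compression.

## IV. Convergence Analysis

The first four assumptions are those of [1]. We write $\zeta$ for their divergence parameter.

**Assumption 1 (Smoothness).** Every $\nabla f_n$ is $L$-Lipschitz.

**Assumption 2 (Unbiasedness).** $\mathbb E[\mathbf g_n(x)]=\nabla f_n(x)$ for all $n,x$.

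**Assumption 3 (Bounded noise).** $\mathbb E\|\mathbf g_n(x)-\nabla f_n(x)\|^2\le\nu^2$ for all $n,x$.

**Assumption 4 (Bounded divergence).** $\|\nabla f_n(x)-\nabla f(x)\|\le\zeta$ for all $n,x$.

**Assumption 5 (Random assignment).** The $N$ loss–oracle pairs are assigned to the devices by a uniformly random permutation. The pairs and the permutation are independent of the channels.

Throughout, $\varepsilon\le\zeta\le\sqrt{L\Delta}$. With $T=L\Delta/\varepsilon^2$ and $H=\min\{\sqrt N,\zeta/\varepsilon\}$, define

$$\mathsf U=\frac{TH}{N},\qquad \mathsf G=\frac{\nu^2}{\varepsilon^2}\,\frac TN\,\min\Big\{1,\frac TN\Big\}.$$

**Theorem 1.** *Fix $p\in(0,1)$ and $\eta\in(0,1/2]$, and let $N$ be sufficiently large. Suppose that*

$$\zeta\ge N^\eta\varepsilon,\qquad N^{1+\eta}\le T\zeta/\varepsilon,\qquad T\le e^N .$$

*For each statement below, there is a distribution over instances satisfying Assumptions 1–5 with the following property. For every channel process and every protocol making at most $e^N$ oracle calls per device, with probability at least $0.99$, either $\|\nabla f(\hat x)\|>\varepsilon$ or the statement holds.*

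1. *At least $(1-p)N$ devices each upload at least $N^{-\eta}\mathsf U$ times.*
2. *At least $(1-p)N$ devices each make at least $N^{-\eta}\mathsf G$ oracle calls.*

*Proof.* See Appendix A. The loss poses a sequence of mean-estimation questions. A correct answer correlates with the private noise of the devices used to find it, and those devices hold no information about the questions that follow that answer. The devices heard so far are eventually exhausted, while the unheard devices keep the gradient large. We repeat this construction over many hidden epochs. ∎

For $N\le T$, we have $\mathsf G=L\Delta\nu^2/(N\varepsilon^4)$, which is a $1/N$ share of the whole cost of stochastic gradient descent. Exponentially many gradients from the strong half of the network therefore do not relieve the weak half. A condition on $\zeta$ is necessary, since one device suffices when $\zeta\le\varepsilon/2$.

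**Corollary 1.** *Under the conditions of Theorem 1, a protocol that leaves more than $pN$ devices unscheduled succeeds with probability at most $0.01$ on the first distribution.*

*Proof.* Statement 1 cannot hold for such a protocol. ∎

## V. Communication-Efficient Scheduling Policy

### A. Substituting Strong Devices

Let $\mathcal W$ be a set of at most $pN$ weak devices, chosen independently of the data. An *ordinary draw* selects a uniformly random device.

A *substitute draw* uses only devices outside $\mathcal W$. Suppose earlier substitute draws have used $j$ distinct devices. With probability $j/N$, select one of those uniformly. Otherwise select a new device outside $\mathcal W$. Under Assumption 5, this simulates uniform sampling of the losses for up to $(1-p)N$ draws.

The policy spends this budget on gradient differences over short distances. These need few devices but much noise averaging.

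### B. The Policy

Let $I=\lceil\log_2H\rceil$, $\iota=I+1$, $T'=\lceil T\rceil$ and $h=(1-p)N/(6\iota T')$.

**Algorithm 1.** Set $x_0=0$. For $t=0,\dots,T'-1$:

1. Let $i$ be the largest integer at most $I$ such that $2^i$ divides $t$.
2. If $i=I$ and $H=\sqrt N$, select all $n_i=N$ devices. Otherwise make $n_i=\iota4^i$ draws, which are substitute draws if $2^i\le h$ and ordinary draws if not.
3. Each selected device averages $\max\{1,\lceil\iota\nu^2/(n_i\varepsilon^2)\rceil\}$ stochastic gradients at each point needed in step 4.
4. If $i=I$, let $\hat g_t$ be the mean estimate at $x_t$. Otherwise let $\hat g_t$ be $\hat g_{t-2^i}$ plus the mean difference between the estimates at $x_t$ and $x_{t-2^i}$.
5. Set $x_{t+1}=x_t-(\varepsilon/L)\hat g_t/\|\hat g_t\|$, with $0/0=0$.

Output a uniformly random one of $x_0,\dots,x_{T'-1}$.

### C. Optimality Guarantees

**Theorem 2.** *Under Assumptions 1–5, Algorithm 1 run with $\varepsilon/50$ in place of $\varepsilon$ succeeds with probability at least $0.9$. In expectation, each weak device makes $O(\mathsf U\log N)$ uploads and $O((\mathsf U+\mathsf G)\log^2N)$ oracle calls. If $N\ge C(T\zeta/\varepsilon)\log N$, no weak device is scheduled. The constants depend only on $p$.*

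*Proof.* See Appendix B. ∎

**Corollary 2.** *Suppose that devices compute only when scheduled and make at most $K$ oracle calls per upload. Let an upload from device $n$ take time $\tau_n$, with $\tau_1\le\dots\le\tau_N$. Under the conditions of Theorem 1 with $N\le T$, the minimax expected uplink time $\mathcal T^*$ for success probability $0.9$ satisfies*

$$\frac{N^{-\eta}}3\Big(\mathsf U+\frac{\mathsf G}K\Big)\sum_{n\le(1-p)N}\tau_n\;\le\;\mathcal T^*\;\le\;C\log^2\!N\,\Big(\mathsf U+\frac{\mathsf G}K\Big)\sum_{n\le N}\tau_n ,$$

*provided Algorithm 1 also respects the call limit of Theorem 1.*

*Proof.* For the lower bound, use whichever statement of Theorem 1 forces more uploads. It holds with probability at least $0.89$. For the upper bound, $N\le T$ gives $h<1$, so all devices are treated alike. A task of $c$ calls needs at most $1+c/K$ uploads. ∎

Under fading, the same upload counts remain necessary. Opportunistic timing and power control, as in [1], can still lower the cost of each upload.

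## VI. Conclusion

We determined the work that weak devices must perform when data are independent of the channels. Independence begins to save their computation at $N\approx T$, and saves their communication only at $N\approx T\zeta/\varepsilon$.

The result has three limitations. The bounds match up to $N^\eta$, so they do not exclude constant-factor gains such as those measured in [1]. The fraction $p$ is fixed, and the sharp dependence on $p\to0$ remains open. Finally, the hard losses have dimension exponential in a power of $N$, so better guarantees may hold in lower dimension or for structured models.

## Appendix

**Preliminary facts.** We use two published results.

- **(F1)** A $D\times N$ standard Gaussian matrix satisfies $\Pr(\|\Xi\|\ge\sqrt D+\sqrt N+x)\le e^{-x^2/2}$ for $x\ge0$ [19].
- **(F2)** If $u$ is bounded and $\ell$-Lipschitz on a Euclidean space, then for each $\lambda>0$ its Lasry–Lions regularization $\tilde u$ is $\ell$-Lipschitz, has a $(2/\lambda)$-Lipschitz gradient, and satisfies $|u-\tilde u|\le\lambda\ell^2/2$ [20].

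Constants may depend on $p$ and on the integer $J$ below, and $\tilde O$ also hides powers of $\log N$. A bar denotes an average over all devices. We write $y_\pm=\max\{\pm y,0\}$ coordinatewise. The *mass* of a vector on a set is the sum of its squared entries there.

Fix a piecewise polynomial $C^2$ function $\gamma:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.

### A. Proof of Theorem 1

Steps 1–5 prove the following proposition, which describes one epoch. Steps 6 and 7 repeat it.

**Proposition 1.** *Fix $p\in(0,1)$ and an integer $J\ge1$. Let $N$ be large and $1\le b\le N/\log^3N$. There are a deterministic function $\Psi^0$, exchangeable random records, and functions $\Theta_n$ determined by the $n$th record through a common rule, with the following properties. Here $\Psi=\Psi^0+\bar\Theta$, and $Y,R\ge2$ satisfy $Y=\tilde O(\sqrt b\,N^{1/J})$ and $R=\tilde O(N/b)$.*

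- *(a) $\Psi^0$ and all $\Theta_n$ are $Y$-smooth. Moreover $\|\nabla\Theta_n\|\le Y$, $|\Theta_n|\le RY$ and $\Psi^0(0)-\inf\Psi^0\le R$.*
- *(b) $\sup|\bar\Theta|\le R$ with probability at least $1-e^{-N^2}$.*
- *(c) If $x$ is computed from at most $(1-p)N$ adaptively chosen records, then $\Pr(\|\nabla\Psi(x)\|<4)\le e^{-N^2}$.*

#### 1) The records

Set $k=\lceil4000N/b\rceil$, $\tau=1/(40N)$ and $\delta=N^{-5}$. Let $D\in[N^{14},2N^{14})$ be a power of two, and let $M=4kDN$.

For a dyadic block $I\subseteq[D]$, let $\mathcal A_I=\{\pm1\}$ if $|I|=1$. If $I$ has halves $I',I''$, let

$$\mathcal A_I=(\mathcal A_{I'}\cup\{*\})\times(\mathcal A_{I''}\cup\{*\}).$$

We read each element as a vector in $\{-1,0,1\}^I$, with $*$ standing for zero. By induction, $|\mathcal A_I|\le4^{|I|}-2$.

Build a rooted tree of depth $k$. The children of a node $g$ are the tuples $(g,m,a,t)$ with a *question* $m\in[M]$, an *answer* $a\in\mathcal A_{[D]}$, and a *claim* $t\in\delta\mathbb Z\cap[1/4,2\log N]$. The tree has at most $5^{kD}$ nodes.

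For each non-leaf $g$ and each $m$, independently draw standard Gaussian vectors $\mu,\xi_1,\dots,\xi_N\in\mathbb R^D$. Put $v_n=\mu+\sqrt b\,\xi_n$ and $\Xi=[\xi_1\cdots\xi_N]$. A triple $(g,m,a)$ has scores

$$\sigma=\langle\mu,a\rangle/D,\qquad\sigma_n=\langle v_n,a\rangle/D .$$

Let $e_n(g)$ be the maximum of $|\sigma_n-t|$ along the path to $g$, with $e_n=0$ at the root. Device $n$ is *active* at $g$ if $e_n(g)\le2\tau$. Its *record* consists of its vectors $v_n$ at the nodes where it is active. Its *credit* at a node of depth $|g|$, and on a set $S$ of nodes, is

$$\phi_n(g)=\big(1+|g|-(k+1)e_n(g)/\tau\big)_+,\qquad\rho_n(S)=\max_{g\in S}\phi_n(g).$$

The record determines both. Positive credit implies $e_n(g)<\tau$.

The records are i.i.d. given the vectors $\mu$, and $\Psi$ will be symmetric in them. For part (c), we may therefore assume that the first $\lfloor(1-p)N\rfloor$ records are read. Call these devices *heard*, and let $\mathcal U$ be the set of the others.

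Reveal the heard records in order of depth. The set $\mathcal H$ of heard devices active at $g$ is determined by earlier observations. Given all heard records, $\mu$ is therefore Gaussian with covariance at most the identity and mean $\hat\mu=\sum_{n\in\mathcal H}v_n/(b+|\mathcal H|)$. With $\hat\sigma=\langle\hat\mu,a\rangle/D$, this gives

$$b\,\hat\sigma=\sum_{n\in\mathcal H}(\sigma_n-\hat\sigma).\tag{1}$$

A triple is *clean* if $|\sigma-\hat\sigma|\le\delta$ and $|\sigma_n-\sigma|\le\delta$ for all $n\in\mathcal U$. A node is clean if every triple on its path is clean, and a set of nodes is clean if all its members are. At a clean node,

$$|\phi_n(g)-\phi_{n'}(g)|\le2(k+1)\delta/\tau=O(N^{-3})\qquad(n,n'\in\mathcal U).\tag{2}$$

A question is *typical* if

$$\|\mu\|_1\ge0.7D,\quad \|\mu\|_\infty\le\log N,\quad\max_n\|\xi_n\|_\infty\le\log N,\quad\Big\|\sum_{n\text{ active}}\xi_n\Big\|_\infty\le\sqrt N\log N .$$

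Let $\mathcal E$ be the event that every non-leaf has at most $M/N$ atypical questions and that $\sum\|\Xi\|^2\le32kD$ along every root-to-leaf path.

**Lemma 1.** *We have $\Pr(\mathcal E)\ge1-2e^{-kD}$. Given the heard records, each triple is unclean with probability at most $e^{-N^3/3}$. On $\mathcal E$, no device in $\mathcal U$ has positive credit at a clean leaf.*

*Proof.* Given the data at a node's ancestors, its questions are independent. Each is atypical with probability at most $N^{-2}$, by Gaussian tail bounds. More than $M/N$ are atypical with probability at most $(e/N)^{M/N}\le e^{-4kD}$.

Next, let $X=(\|\Xi\|-2\sqrt D)_+$. Then $\|\Xi\|^2\le8D+2X^2$, and (F1) gives $\mathbb Ee^{X^2/4}\le2$. A fixed path violates its bound with probability at most $2^ke^{-3kD}$. Union bounds over the tree prove the first claim.

The second claim holds because each of the at most $N+1$ relevant score differences is conditionally centered Gaussian with variance at most $b/D$.

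For the third claim, suppose such a leaf exists. Each edge on its path has $|\hat\sigma-t|\le\tau+2\delta\le2\tau$, so $\hat\sigma\ge1/5$. A heard device that stays active across an edge contributes at most $4\tau$ to (1). If $c_j$ heard devices become inactive at edge $j$, they contribute at most $c_j\delta+\sqrt{bc_j/D}\,\|\Xi_j\|$ in total. Since $4\tau N\le b/10$, we obtain

$$b/10\le\sqrt{bc_j/D}\,\|\Xi_j\| .$$

Sum over $j$, and use $\sum_jc_j\le N$ with the Cauchy–Schwarz inequality. This gives $kb/10\le\sqrt{32bNk}$, so $k\le3200N/b$, a contradiction. ∎

#### 2) Registers

The loss is assembled from blocks of variables that we call *registers*. A register has:

- a finite set of labels $i$, a radius $r\ge1$, and variables $x_i=ry_i$;
- a stiffness $A$ and a scale $\alpha\ge0$;
- for each device, values $V_n(i)$ and a nonnegative seed vector $s_n$ with $\|s_n\|\le3\alpha$.

Seeds push mass onto labels, and values decide which labels keep it. The register's *output* is $o=\gamma(\|y_+\|^2/\alpha^2)\,y_+$, so $\|o\|^2\le2\alpha^2$. Scales and seeds will depend on the outputs of other registers.

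Fix a piecewise polynomial $C^2$ function $\omega$ with $|\omega'|\le1$, $\omega'=-1$ on $[0,1/2]$, and $\omega(t)=t$ for $t\ge1$. Let $\psi(s,y)=s^2\arctan(y/s)$. The register contributes $rP^0$ to $\Psi^0$ and $rP_n$ to $\Theta_n$, where

$$P^0=\frac A2\alpha^2\omega\Big(\frac{\|y_+\|^2}{\alpha^2}\Big)+\frac12\|y_-\|^2,\qquad P_n=-\frac12\sum_iV_n(i)o_i^2-\sum_i\psi(s_{n,i},y_i).$$

All formulas extend by continuity to $\alpha=0$ and $s=0$. Direct differentiation shows that $\psi$ has bounded second derivatives for $s>0$, and that

$$|\partial_s\psi|\le\pi s,\qquad0\le\partial_y\psi\le s,\qquad\partial_y\psi+|y|\ge s/2.\tag{3}$$

A number $Q\ge30$ is a *coupling bound* for the register if the derivative of $\Psi$ in $o_i$, taken through all seeds and scales that depend on $o_i$, has absolute value at most $rQo_i$.

Let $\Gamma$ be the register's block of $-\nabla\Psi$. The register is *settled* if $\alpha>0$ and $\|\Gamma\|\le\alpha/10$.

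**Lemma 2.** *Suppose a register is settled and $A\ge C(Q+\max|\bar V|)$ for a large absolute constant $C$. Then there is a number $\lambda$ such that:*

- *(a) $\bar s_i\le2|\Gamma_i|+6Ao_i$ for every $i$.*
- *(b) $\bar s_i\le2|\Gamma_i|$ whenever $\bar V(i)\ge\lambda+2Q$.*
- *(c) If $\|\bar s\|>\alpha/5$, then $o$ has mass at least $\alpha^2/3$ on $\{\bar V\ge\lambda-2Q\}$.*
- *(d) If $\bar s$ has mass more than $\alpha^2/25$ on $\{\bar V\ge v\}$, then $o$ has mass at least $\alpha^2/3$ on $\{\bar V\ge v-4Q\}$.*

*Proof.* By homogeneity, take $\alpha=1$. Let $Z_i$ be the average of $\partial_y\psi(s_{n,i},y_i)$ over the devices. By the chain rule, the terms acting through $o$ contribute $O(Q+\max|\bar V|)(y_i)_+$ to $\Gamma_i$.

If $\|y_+\|\ge1$, the stiffness term dominates and $\langle\Gamma,y_+\rangle\le-\|y_+\|$. This contradicts settledness. Hence $o=y_+$, and with $\lambda=A\omega'(\|y_+\|^2)$ we have

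$$\Gamma_i=(\bar V(i)-\lambda)o_i+(y_i)_-+Z_i+\beta_i,\qquad|\beta_i|\le Qo_i .$$

By (3), $Z_i+|y_i|\ge\bar s_i/2$. This gives (a) and (b).

For (c), suppose first that $\|o\|^2\le1/2$. Then $\lambda=-A$, so (b) applies to every label and $\|\bar s\|\le1/5$. Thus $\|o\|^2>1/2$. On $\{\bar V<\lambda-2Q\}$ we have $Qo_i\le\bar s_i+|\Gamma_i|$, so the mass there is at most $(3.1/30)^2$. This proves (c).

Under the hypothesis of (d), part (b) forces $v<\lambda+2Q$. Now apply (c). ∎

#### 3) The network of registers

Let $\Lambda$ be the least power of two that is at least $\log^7N$. Let $B$ be the least power of two that is at least $\max\{4,(2k)^{1/J}\}$. Put

$$R_j=(\Lambda B)^j,\qquad W_j=\frac{32Q_0R_j}{pB^j},$$

where $Q_0$ is the absolute constant of Lemma 3.

We define modules $\mathcal M_j(S,G)$ recursively. A module has a scale $\alpha$, a set $S$ of nodes containing the root, and monotone *gains* $G_n$ that map sets of nodes to $[0,B^j]$. Its purpose is to find new nodes with large average gain. Its last register has radius $R_j$, and each label of that register specifies a set of nodes.

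**The module $\mathcal M_0$.** All radii are $1$.

- The *selector* has labels $g\in S$, scale $\alpha$, zero values and stiffness $\log^6N$. Its seed is $\alpha w_n/\|w_n\|$, where $w_n(g)=(\phi_n(g)-\rho_n(S)+1/4)_+$.
- There is a *merge register* for each non-leaf $g\in S$, question $m$ and dyadic block $I$. It has labels $\mathcal A_I$, stiffness $\log^4N$ and scale $\alpha_I=o_g\sqrt{|I|/(MD)}$, where $o_g$ is the selector's output. Its values are
 $$V_n(a)=\log^2\!N\,\langle\tilde v_n,a\rangle/|I| .$$
 Here $\tilde v_n$ is $v_n$ clipped coordinatewise at $\pm2\sqrt b\log N$ if $n$ is active at $g$, and is zero otherwise. For $|I|=1$, both labels have seed $\alpha_I$. For larger blocks the seed is
 $$\alpha_I\,(o_{I'}/\alpha_{I'},1)\otimes(o_{I''}/\alpha_{I''},1),$$
 where the appended coordinates correspond to $*$.
- The *exit* is the last register. Its labels are the children $(g,m,a,t)$ of nodes in $S$. It has scale $\alpha$, zero values and stiffness $\log^6N$. If $n$ is active at $g$ and $t=\delta\lfloor\sigma_n/\delta\rfloor$, its seed is the output at $a$ of the top merge register for $(g,m)$. Otherwise its seed is zero.

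**The module $\mathcal M_j$ for $j\ge1$.** The following registers have scale $\alpha$. One of radius $r$ has stiffness $(R_j/r)\log N$.

- The *search register* has radius $R_{j-1}$. Its labels are sequences $X$ of length $\ell(X)\le\ell_0=\lceil16B/p\rceil$, generated as follows. We also write $X$ for the set of nodes that a sequence specifies.

 The empty sequence is a label with seed $\alpha$. To each label with $\ell(X)<\ell_0$, attach a module $\mathcal M_{j-1}(S\cup X,G^X)$ of scale $o_X$, where
 $$G_n^X(X')=\min\{G_n(X\cup X')-G_n(X),\,B^{j-1}\}.$$
 Each label $X'$ of that module's last register yields a search label $(X,X')$, whose seed is the output at $X'$. The values are
 $$V_n(X)=\frac{W_j}{R_{j-1}}\Big(G_n(X)-\frac{pB^{j-1}}8\,\ell(X)\Big).$$
- A chain of *relays* follows, with radii $r=2R_{j-1},4R_{j-1},\dots,R_j$. Each has the labels of the search register and values $W_jG_n/r$. Its seed is the output of the preceding register.

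The whole network is $\mathcal M_J$ with $\alpha=1$, $S=\{\text{root}\}$ and $G_n(X)=\min\{\rho_n(S\cup X)-1,B^J\}$.

Every set $S$ that occurs has size $O(B^J)=O(N)$. Scales and outputs depend only on $x$, and not on the records. The bound $\|s_n\|\le3\alpha$ follows in each case from $\|o\|^2\le2\alpha^2$.

Group the registers into *types* by module level, role, radius and block size. There are $O(\log N)$ types. Within each type, the squared scales sum to at most $2^{J+1}$.

#### 4) Regularity

**Lemma 3.** *Merge, exit and relay registers have an absolute coupling bound $Q_0$. Selectors have $Q=O(\log^5N)$ on $\mathcal E$, and search registers have $Q=O(\log^6N)$ on $\mathcal E$. Parts (a) and (b) of Proposition 1 hold.*

*Proof.* Every seed entry that directly uses an output coordinate $o_i$ is proportional to it. The squares of these entries sum to $O(o_i^2)$, and the receiving register has at most twice the radius. By (3), use in seeds therefore contributes an absolute constant to $Q$.

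Next consider use as a scale. Differentiating a register in its own scale, including the effect on its seed and through its output, changes $\Psi$ at rate

$$O\big(r\alpha(A+Q+\max|\bar V|)\big).\tag{4}$$

This follows because $\omega(t)-t\omega'(t)$ and $\|\partial_\alpha o\|$ are bounded. We apply (4) from the innermost registers outward.

For a typical question, no clipping occurs. If a fraction $\kappa$ of the devices is active, the average $\bar v$ of the vectors $\tilde v_n$ satisfies

$$\|\bar v-\kappa\mu\|_\infty\le\sqrt{b/N}\log N=o(1),\qquad\|\bar v\|_\infty\le2\log N.\tag{5}$$

Thus $|\bar V|\le2\log^3N$ in its merge registers. Atypical questions have $|\bar V|\le2\sqrt b\log^3N$ and form a fraction at most $1/N$ on $\mathcal E$.

Summing (4) over questions and blocks gives $Q=O(\log^5N)$ for a selector. Summing over a selector and an exit gives $Q=O(\log^6N)$ for a search register at level $1$. At higher levels, the attached module has $O(\log N)$ registers sharing its scale, each with $rA=R_{j-1}\log N$. This gives $Q=O(\log^2N)$. In particular, on $\mathcal E$ the stiffness condition of Lemma 2 holds for every register except merges of atypical questions.

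We turn to smoothness. Each output, scale and seed coordinate is locally Lipschitz, and is $C^1$ wherever it is positive. The derivative of the loss in such a coordinate vanishes with that coordinate. Hence $\Psi^0$ and $\Theta_n$ are $C^1$. These coordinates are semialgebraic, so the losses are piecewise $C^2$ along every line.

Use dots for derivatives along a unit-speed line. For a nonnegative vector function $w$, put $[w]=\|\dot w\|^2+\sum_iw_i|\ddot w_i|$. The output is homogeneous of degree one in $(\alpha,y)$, and its first two derivatives at $\alpha=1$ have dimension-free bounds. Together with the product rule, this gives

$$[o]\le C(\|\dot y\|^2+[\alpha]),\qquad[s_n]\le C\Big([\alpha]+\sum[o']\Big),$$

where the sum runs over the outputs used in the seed. It follows that

$$|\ddot P^0|+|\ddot P_n|\le C(A+\max|V_n|)\big(\|\dot y\|^2+[\alpha]+[s_n]\big),$$

$$|\dot P_n|\le C(1+\max|V_n|)\,\alpha\,\big(\|\dot y\|+\|\dot o\|+\|\dot s_n\|\big).$$

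A register of radius $r$ depends only on registers of radius at least $r/2$, and scales are nested to depth at most $J+1$. Over any one type, the sum of $\|\dot y\|^2+[\alpha]+[o]+[s_n]$ is therefore $O(r^{-2})$.

Multiply by $r$ and sum over types, using the Cauchy–Schwarz inequality for $\dot P_n$. Since $A+\max|V_n|=\tilde O(\sqrt b+B)$, the derivative bounds hold with $Y=\tilde O(\sqrt b\,N^{1/J})$.

Finally, $P^0\ge-CA\alpha^2$, the value of $P^0$ at $y=0$ is at most $CA\alpha^2$, and $|P_n|\le C(1+\max|V_n|)\alpha^2$. The last bound also holds for averages. Summing over types, and treating atypical questions as above, gives the range bounds with $R=\tilde O(R_J)=\tilde O(N/b)$. ∎

#### 5) Absence of accessible stationary points

Call $\mathcal M_j(S,G)$ *open* if $S$ is clean and

$$G_n(X)=\min\{\rho_n(S\cup X)-\rho_n(S),\,B^j\}\qquad\text{for all }X\text{ and all }n\in\mathcal U .$$

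The *defect* of a collection of registers is the sum of $\|\Gamma\|^2$ over them, plus the output mass on unclean labels of its search registers and top merge registers. The defect of a module includes all its submodules. Put $\theta=\log^{-30}N$.

**Lemma 4.** *Assume $\mathcal E$. Let an open module $\mathcal M_j$ have scale $\alpha>0$ and defect at most $\theta^{j+1}\alpha^2$.*

- *(a) Its last register has output mass at least $\alpha^2\log^{-25}N$ on labels with $\bar G\ge pB^j/4$.*
- *(b) If $j\ge1$, its search register has output mass at least $\alpha^2/4$ on clean labels with $G_n>B^j-B^{j-1}$ for some $n\in\mathcal U$.*

*Proof.* We use induction on $j$. The module's own registers of scale $\alpha$ are settled.

*Base case: the selector.* Let $w=\min_{n\in\mathcal U}w_n$ coordinatewise. We have $\|w_n\|\ge1/4$ and $|S|=O(N)$, so (2) gives $\|w_n\|\le2\|w\|$ for $n\in\mathcal U$. Thus $\bar s\ge p\alpha w/(2\|w\|)$. By Lemma 2(a), the selector has mass $\Omega(\alpha^2\log^{-12}N)$ on the support of $w$.

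A node $g$ in this support satisfies

$$\phi_n(g)>\rho_n(S)-1/4>0\qquad(n\in\mathcal U).$$

Every device in $\mathcal U$ is therefore active at $g$. By Lemma 1, $g$ is not a leaf.

Give each pair $(g,m)$ the weight $o_g^2/M$. Keep the pairs for which $g$ lies in the support of $w$, the question is typical, and the merge tree has defect at most $\log^{-2}N$ times the weight. The last condition removes weight at most $\theta\alpha^2\log^2N$. The kept weight is thus $\Omega(\alpha^2\log^{-12}N)$.

*Base case: the merge tree.* For a kept pair, the unsettled blocks satisfy $\sum|I|/D\le100\log^{-2}N$. In particular, the top block is settled.

Set $v_I=0$ for an unsettled block. For a settled block, set

$$v_{\{i\}}=|\bar v_i|\log^2N-4Q_0,\qquad v_I=\tfrac12(v_{I'}+v_{I''})-4Q_0 .$$

We claim that $(o_I/\alpha_I,1)$ has mass at least $1/3$ on labels of average value at least $v_I$. For an unsettled block, the label $*$ supplies this mass. For a settled block, the seed has mass at least $\alpha_I^2/9$ on labels of value at least $v_I+4Q_0$, by induction on block size. Lemma 2(d) then gives the claim for $o_I/\alpha_I$ itself.

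At most $100D\log^{-2}N$ coordinates lie in an unsettled block. Unrolling the recursion and using (5) gives

$$\frac{v_{[D]}}{\log^2N}\ge\frac{\|\bar v\|_1}{D}-O\Big(\frac1{\log N}\Big)\ge0.7\kappa-o(1).$$

Since $\kappa\ge p$, (5) shows that every answer of value at least $v_{[D]}$ has $1/2\le\sigma\le\log N$. After removing unclean answers, these answers still carry at least a quarter of the pair's weight.

*Base case: the exit.* For such an answer, the devices in $\mathcal U$ round their scores to at most three claims, all of which are allowed. Some claim $t$ is therefore seeded by at least $pN/3$ devices. It satisfies $|\sigma_n-t|\le3\delta$ for all $n\in\mathcal U$.

The corresponding child has credit at least $\phi_n(g)+1-o(1)\ge\rho_n(S)+1/2$ for all $n\in\mathcal U$, so $\bar G\ge p/2$. The average exit seed has mass $\Omega(\alpha^2\log^{-12}N)$ on these children. Lemma 2(a) gives output mass $\Omega(\alpha^2\log^{-24}N)$, which proves (a) for $j=0$.

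*Inductive step.* Apply Lemma 2 to the search register. The empty label has value $0$ and seed $\alpha$, so $\lambda>-2Q$. The set $\mathcal X=\{\bar V\ge\lambda-2Q\}$ has output mass at least $\alpha^2/3$.

A label of length $\ell_0$ has value at most $-32Q_0\Lambda B/p<-4Q$. Every label in $\mathcal X$ therefore has an attached module.

Remove from $\mathcal X$ the labels that have zero output, are unclean, or have a submodule of defect greater than $\theta^jo_X^2$. This removes mass at most $2\theta\alpha^2$.

Suppose a remaining label $X$ has $G_n(X)\le B^j-B^{j-1}$ for all $n\in\mathcal U$. Then its submodule is open. By induction, it supplies seed mass at least $o_X^2\log^{-25}N$ to extensions satisfying

$$\bar V(X,X')\ge\bar V(X)+\frac{W_j\,pB^{j-1}}{8R_{j-1}}=\bar V(X)+4Q_0\Lambda\ge\lambda+2Q .$$

Different labels have disjoint sets of one-step extensions. By Lemma 2(b), the total mass of such labels $X$ is at most $4\theta^{j+1}\alpha^2\log^{25}N=o(\alpha^2)$. The other remaining labels prove (b).

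By (2) and $B\ge4$, the labels in (b) have $G_n\ge B^j/2$ for every $n\in\mathcal U$. Hence they have $\bar G\ge pB^j/2$. Apply Lemma 2(d) along the relays. A relay of radius $r$ loses at most $4Q_0r/W_j$ in gain. The total loss is at most $8Q_0R_j/W_j=pB^j/4$, which proves (a). ∎

*Proof of Proposition 1(c).* The top module is open, and its gains are at most $k<B^J-B^{J-1}$. The conclusion of Lemma 4(b) is therefore impossible for it. On $\mathcal E$, its defect exceeds $\theta^{J+1}$ at every point $x$.

Suppose $x$ is computed from the heard records. Then so are all outputs, and their total mass is $O(\log N)$. By Lemma 1, the expected unclean mass is $O(e^{-N^3/3}\log N)$. Markov's inequality gives $\|\nabla\Psi(x)\|^2\ge\theta^{J+1}/2$ with probability at least $1-e^{-N^2}$.

Multiplying all functions by a power of $\log N$ raises the gradient norm to $4$ and preserves (a) and (b). ∎

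#### 6) Repeating the construction

Take $E$ independent copies $\Psi^e=\Psi^0+\bar\Theta^e$ from Proposition 1, with $p/4$ in place of $p$. Copy $e$ uses variables $x_e$. We link the copies so that solving one reveals a key to the next.

Apply (F2) to $\min\{\|\nabla\Psi^e\|,5\}$ with $\lambda=1/(4Y^2)$, and compose with a smooth step. This gives a function $\chi_e$ with values in $[0,1]$, Lipschitz constant $O(Y)$ and smoothness $O(Y^2)$. It equals $1$ where $\|\nabla\Psi^e\|\le2$. Both $\chi_e$ and its gradient vanish where $\|\nabla\Psi^e\|\ge4$.

Add variables $z_e\in\mathbb R^{d'}$, where $d'=\lceil72R^2Y^2e^{N^2}\rceil$. Draw independent uniform *keys* $i_e\in[d']$ and put

$$t_e=\gamma\big(\|z_e\|^2/(9R^2)\big)\,z_{e,i_e}.$$

Choose two $C^2$ functions:

- a ramp $\varrho$ with $0\le\varrho'\le1$ and $|\varrho''|=O(Y)$, which is zero for $t\le1/(2Y)$, has slope $1$ on $[1/Y,R]$, and is constant beyond $R+1$;
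- a step $\vartheta$ that rises from $0$ on $(-\infty,1]$ to $1$ on $[R,\infty)$, with $|\vartheta'|=O(1/R)$ and $|\vartheta''|=O(1/R^2)$.

Set $\vartheta_0=1$, $\vartheta_e=\vartheta(t_e)$ and $u_e=\vartheta_{e-1}^2\,\gamma(\sum_{j\ge e}\vartheta_j^2)$. Define

$$F_n=\sum_{e=1}^Eu_e\,\Theta_n^e(x_e),$$

$$F^0=\sum_{e=1}^E\Big[\Psi^0(x_e)-\frac cY\chi_e(x_e)\arctan(Yt_e)-C_1\varrho(t_e)+\frac Y2\|(z_e)_-\|^2+C_2(\|z_e\|-2R)_+^2\Big].$$

Here $c\le1$ is small enough that the term containing $\chi_e$ has $x_e$-gradient of norm at most $1$.

The numbers $\vartheta_{e-1}^2$ for which $\sum_{j\ge e}\vartheta_j^2\le2$ sum to at most $3$. Hence $\sum_eu_e\le3$. Along a unit-speed line, the Cauchy–Schwarz inequality also gives $\sum_e|\dot u_e|=O(1/R)$ and $\sum_e|\ddot u_e|=O(1/R^2)$.

By Proposition 1(a), there is $Y_1=O(Y)$ such that $F^0+F_n$ is $Y_1$-smooth and $\|\nabla F_n\|\le Y_1$. Suppose part (b) holds for every copy. Then $F=F^0+\bar F$ satisfies $F(0)-\inf F=O(RE)$. Moreover, $\partial\bar F/\partial t_e$ is $O(1)$ and vanishes unless $1<t_e<R$. Choose $C_1$ to exceed this bound by $1$, and then choose $C_2$ large.

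**Lemma 5.** *If Proposition 1(b) holds for every copy and $t_E\le1$, then $\|\nabla F\|\ge c/4$.*

*Proof.* Suppose $\|\nabla F\|<c/4$. The radial derivative in $z_e$ forces $\|z_e\|\le3R$, so $t_e=z_{e,i_e}$.

The last term of $F^0$ has gradient $\beta z_e$ for some $\beta\ge0$. Off the key coordinate, the only other contribution comes from the negative-part penalty and has the same sign. Thus $\beta$ times the norm of those coordinates is less than $c/4$. If $\beta>0$ and $t_e\le R$, that norm is at least $t_e$. Hence $\beta t_e<c/4$ whenever $t_e\le R$.

The remaining terms contribute at least $1$ to $-\partial F/\partial z_{e,i_e}$ when $t_e\le-1/Y$ or $1/Y\le t_e\le R$. They contribute at least $c\chi_e/2$ when $|t_e|<1/Y$. For every $e$, therefore, either $t_e>R$, or $|t_e|<1/Y$ and $\chi_e<1$.

In particular, every $\vartheta_e$ is $0$ or $1$, and $\vartheta_E=0$. Let $e-1$ be the last index with $\vartheta_{e-1}=1$. Then $u_e=1$ and $\chi_e<1$, so $\|\nabla\Psi^e(x_e)\|>2$. This gives $\|\nabla_{x_e}F\|>1$, a contradiction. ∎

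#### 7) Counting uploads and oracle calls

Let $\varepsilon_1=8\varepsilon/c$ and define

$$f_n(x)=\frac{\varepsilon_1^2Y_1}{L}\,(F^0+F_n)\Big(\frac{Lx}{\varepsilon_1Y_1}\Big).$$

Each oracle call tosses a fresh coin that shows heads with probability $q=(1+\nu^2/(\varepsilon_1Y_1)^2)^{-1}$. It returns $\varepsilon_1(\nabla F^0+q^{-1}\nabla F_n)$ on heads and $\varepsilon_1\nabla F^0$ on tails, evaluated at the rescaled point.

Assumptions 1–3 hold. Assumption 4 holds if $2\varepsilon_1Y_1\le\zeta$. The function $F^0$ is symmetric in the records, so the loss–oracle pairs are exchangeable and Assumption 5 holds.

Take $E=\lfloor c'T/(YR)\rfloor$ with $c'$ small. The initial gap is then at most $\Delta$ whenever Proposition 1(b) holds for every copy. The final distribution is conditioned on this symmetric event. Since $E\le e^N$, conditioning changes probabilities by $o(1)$, and we argue without it.

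Consider an idealized execution in which the epochs are *released* in order. Its oracle treats $\chi_e$, $\varrho(t_e)$ and $\vartheta_e$ as identically zero for every unreleased $e$. The first unreleased epoch is *current*.

A device *reports* in the current epoch if it obtains heads during that epoch and then uploads during it. The epoch is released once $\lfloor(1-p/4)N\rfloor-1$ distinct devices have reported. An oracle answer depends only on the data and keys of released epochs and, on heads, on the caller's own record for the current epoch.

Fix a device, the index of one of its calls, and an epoch $e$. If the call occurs before $e$ is released, its query can be simulated without the key $i_e$. The simulation needs at most $(1-p/4)N$ records of epoch $e$, namely those of the reporting devices and of the caller. By Proposition 1(c), the query has $\|\nabla\Psi^e(x_e)\|<4$ with probability at most $e^{-N^2}$.

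For any $z_e$, at most $72R^2Y^2$ choices of the key give $t_e>1/(2Y)$. This event therefore also has probability at most $e^{-N^2}$. Both bounds apply to the final output as well.

Take a union bound over epochs and calls. With probability $1-o(1)$, none of these events occurs, and the real and idealized executions agree. By Lemma 5, success then requires the release of all $E$ epochs.

In each epoch, at most $pN/3$ devices fail to report. Thus all but $2pN/3$ devices report in at least $E/2$ epochs. Each of these devices uploads at least $E/2$ times and obtains at least $E/2$ heads.

By Markov's inequality, a given device obtains $E/2$ heads within its first $N^{-1/J}E/q$ calls with probability at most $2N^{-1/J}$. With probability $1-o(1)$, at most $pN/3$ devices do so. Success therefore requires $(1-p)N$ devices each to make

$$\text{at least }E/2\text{ uploads and at least }N^{-1/J}E/q\text{ oracle calls.}\tag{6}$$

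It remains to choose the parameters. The hypotheses imply $H\ge N^\eta$ and $\mathsf U\ge N^\eta$. For the latter, note that $H=\sqrt N$ implies $T\ge\zeta^2/\varepsilon^2\ge N$. Let $J=\lceil10/\eta\rceil$.

Any choice $1\le\sqrt b\le HN^{-2/J}$ is allowed in Proposition 1 and gives $2\varepsilon_1Y_1\le\zeta$. Also, $YR=\tilde O(N^{1+1/J}/\sqrt b)$.

For statement 1, take $\sqrt b=HN^{-2/J}$. Then $E/2\ge N^{-4/J}\mathsf U\ge N^{-\eta}\mathsf U$.

For statement 2, take $\sqrt b=\max\{1,N^{1+2/J}/T\}$. This is allowed because $N/T\le HN^{-\eta}$, and it makes $E\ge1$. Since $1/q\ge\nu^2/(\varepsilon_1Y_1)^2$, the number of calls in (6) is at least

$$\frac{T\nu^2}{\varepsilon^2\sqrt b\,N^{1+5/J}}\ge N^{-7/J}\mathsf G\ge N^{-\eta}\mathsf G .$$

This proves Theorem 1. ∎

### B. Proof of Theorem 2

We analyze Algorithm 1 with parameter $\varepsilon$ and rescale at the end.

*The draws.* Since $2^I\le2T'$, level $i$ occurs at most $3T'/2^i$ times. The number of substitute draws is at most

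$$\sum_{2^i\le h}3\iota T'2^i\le6\iota T'h=(1-p)N .$$

The strong devices therefore never run out.

A new strong device holds a uniformly random loss among the $N-j$ losses not yet used in substitute draws. Each substitute draw thus returns each loss with conditional probability $1/N$. An ordinary draw can be generated by choosing a uniform loss, independently of the assignment, and contacting its holder. The losses returned by all draws are consequently i.i.d. and uniform.

*Accuracy.* For $i<I$, we have $\|x_t-x_{t-2^i}\|\le2^i\varepsilon/L$. The estimated difference is conditionally unbiased. Its sampling variance is at most $4^i\varepsilon^2/n_i=\varepsilon^2/\iota$, and its oracle variance is at most $2\varepsilon^2/\iota$.

At level $I$, the sampling variance is zero or at most $\zeta^2/(\iota4^I)\le\varepsilon^2/\iota$. The oracle variance there is at most $\varepsilon^2/\iota$.

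Each $\hat g_t$ is a sum of at most $\iota$ such estimates, and their errors are martingale differences. Hence $\mathbb E\|\hat g_t-\nabla f(x_t)\|^2\le3\varepsilon^2$. Smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac\varepsilon L\Big(\|\nabla f(x_t)\|-2\|\hat g_t-\nabla f(x_t)\|-\frac\varepsilon2\Big).$$

Summing over $t$ yields $\mathbb E\|\nabla f(\hat x)\|\le(3/2+2\sqrt3)\varepsilon\le5\varepsilon$. With $\varepsilon/50$ in place of $\varepsilon$, Markov's inequality gives success probability at least $0.9$.

*Load.* There are $O(\iota TH)$ ordinary draws, and each selects a given device with probability $1/N$. Passes over all devices occur only when $H=\sqrt N$. They add $O(T/H)=O(\mathsf U)$ uploads per device. This proves the upload bound.

A step at level $i$ uses $O(n_i+\iota\nu^2/\varepsilon^2)$ oracle calls. Weak devices take part only in levels with $2^i>h$, because $H=\sqrt N$ implies $h<1$. The expected number of calls by a weak device is therefore

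$$O\Big(\iota\,\mathsf U+\frac{\iota\nu^2}{N\varepsilon^2}\sum_{i\ge0:\,2^i>h}\frac T{2^i}\Big)=O(\iota\,\mathsf U+\iota^2\mathsf G).$$

Finally, $\iota=O(\log N)$. If $N\ge C(T\zeta/\varepsilon)\log N$, then $h\ge2^I$, and every level uses substitute draws. ∎
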